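# SHARP LIMITS FOR COMPRESSING BLOCK-SPARSE STIFFNESS MATRICES BY USING LOCAL FRAMES OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much compressibility is left when the subspaces in a frame of subspaces are replaced by local frames, so that scalars are counted instead of blocks. Consider a Riesz decomposition of a real Hilbert space into finite dimensional subspaces of unbounded dimension, interacting along a connected graph of bounded degree. If the dimensions grow at most linearly along the graph, one system of local frames brings every stiffness matrix within $O(\log k/\sqrt k)$ of a matrix with $k$ entries per row and column, and this order is optimal. If they grow faster, every system leaves some stiffness matrix that is not a limit of sparse matrices. We also construct decompositions for which the exponent $1/2$ cannot be exceeded even by local frames adapted to the operator. One of them consists of three infinite dimensional subspaces.

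**Keywords:** Hilbert space, frame of subspaces, local frame, compressible matrix, adaptive algorithm.

**AMS Subject Classification:** 42C15, 65F50, 65J10

## 1. Introduction and preliminaries

The purpose of this paper is to find how far the compressibility hypothesis of adaptive methods can be carried from frames of subspaces to scalar coordinates. Adaptive solvers of optimal complexity were obtained for wavelet bases in [3] and for frames in [12]. Jamali and Shokri Ternoniz [4] transferred them to frames of subspaces. Their complexity estimates [4, Lemma 3.1, Theorem 3.3] count the application of an operator between two subspaces as one operation, whatever the dimensions. To count scalar operations one must choose a frame in each subspace, and the freedom of this choice is one of the motivations of [4]. We ask what the best choice can achieve.

The problem to be solved is
$$Lu=f,\tag{1}$$
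with $L$ bounded, self-adjoint and invertible on a real separable Hilbert space $H$.

Let $\{H_\lambda\}_{\lambda\in\Lambda}$ be nonzero closed subspaces with weights $v_\lambda>0$. They form a *frame of subspaces* if the map $T:\bigoplus H_\lambda\to H$, $T(h_\lambda)=\sum v_\lambda h_\lambda$, is bounded and onto. They form a *Riesz decomposition* if $T$ is also injective. The stiffness matrix of (1) is the block matrix $M=T^*LT$. For a Riesz decomposition, every bounded $M\ge cI$, $c>0$, is the stiffness matrix of a positive definite $L$.

A *system of local frames* $\Phi$ consists of a frame $(\varphi_x)_{x\in I_\lambda}$ for each $H_\lambda$, with common bounds $0<a\le b$. Thus the synthesis operators $T_\lambda:\ell_2(I_\lambda)\to H_\lambda$ satisfy $aI\le T_\lambda T_\lambda^*\le bI$. Zero vectors are discarded. The vectors $v_\lambda\varphi_x$ form a frame for $H$ [2], and the stiffness matrix in this frame is the scalar matrix
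$$M_\Phi=(T_\lambda^*M_{\lambda\mu}T_\mu)_{\lambda,\mu}.$$

A scalar matrix, or a set of positions, is *$k$-sparse* if it has at most $k$ nonzero entries in each row and column. Put
$$E_k(A)=\inf\{\|A-B\|: B\text{ is }k\text{-sparse}\}.$$
The *order* of $A$ is the supremum of all $s$ with $E_k(A)=O(k^{-s})$. A matrix is $s^*$-compressible in the sense of [4, 12] exactly when its order is at least $s^*$. In that case, let $0<s<s^*$ and $1/\tau=s+1/2$. For finitely supported $V$, the routine **APPLY** of [3] finds $W$ with
$$\|AV-W\|\le\epsilon,\qquad \#\operatorname{supp}W\le C\epsilon^{-1/s}\|V\|_{\ell^w_\tau}^{1/s},\tag{2}$$
where $\ell_\tau^w$ is weak $\ell_\tau$.

In Sections 2 and 3, the dimensions $d_\lambda=\dim H_\lambda$ are finite and $\Lambda$ is a connected graph of bounded degree. We write $|\lambda|$ for the distance to a fixed vertex $\lambda_0$. We call $M$ *block-sparse* if $M_{\lambda\mu}=0$ unless $\lambda$ and $\mu$ are equal or adjacent. Such matrices satisfy the compressibility assumption of [4] for every $s^*$. For a Riesz decomposition, Theorems 2.2 and 3.1 determine what the best local frames achieve against the worst block-sparse $M$:

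| Dimensions $d_\lambda$ | $E_k(M_\Phi)$ | Order |
|---|---|---|
| bounded | zero for large $k$ | $\infty$ |
| unbounded, of at most linear growth | $\asymp \log k/\sqrt k$ | $1/2$ |
| all other cases | does not tend to zero | $0$ |

The first line is immediate with orthonormal bases. In Section 4 the local frames may depend on $L$. Our lower bounds concern compressibility and property (2) for general operators. They do not apply to every conceivable solver or to particular differential operators.

The closest earlier work is in operator algebras. Manuilov [6] studied the norm closure of the sparse matrices. Ozawa [9] proved that the product of all matrix algebras does not embed into such a closure when one metric of bounded geometry prescribes the sparsity patterns. Nishikawa [8] proved that it does embed when the patterns are free. The qualitative phenomenon behind Theorem 2.1 is therefore due to Nishikawa. To our knowledge, the optimal rate, the linear growth threshold and the bounds for adapted frames are new.

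We use two elementary facts. First, $E_k$ does not increase on passing to a submatrix, and $E_{k+l}(A+A')\le E_k(A)+E_l(A')$. Second, for a $k$-sparse set $\Omega$ and nonnegative $w,w'\in\ell_2$,
$$\sum_\Omega|A_{xy}|w_xw'_y\le\Big(\sum_\Omega A_{xy}^2w_x^2\Big)^{1/2}\Big(\sum_\Omega w_y'^2\Big)^{1/2}\le\sqrt k\,\|A\|\,\|w\|\,\|w'\|.\tag{3}$$
The Hilbert–Schmidt and trace norms are $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$, and $\langle A,B\rangle=\sum A_{xy}B_{xy}$. We also need a theorem of Kyng, Luh and Song.

**Theorem 1.1.** *Let $\xi_1,\dots,\xi_N$ be independent real random variables with finite supports, and let $u_1,\dots,u_N\in\mathbb R^m$. There are values $\beta_i$ in the supports of the $\xi_i$ such that*
$$\Big\|\sum_i(\mathbb E\xi_i-\beta_i)u_iu_i^*\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(u_iu_i^*)^2\Big\|^{1/2}.$$

*Proof.* See [5, Theorem 1.4]. $\square$

## 2. Compression by using frames of sign vectors

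We begin with matrices whose rows and columns are bounded in $\ell_1$.

**Lemma 2.1.** *If all absolute row and column sums of a finite matrix $B$ are at most $\Delta$, then $E_k(B)\le12\Delta/\sqrt k$.*

*Proof.* Since $\|B\|\le\Delta$, we may assume $k\ge128$ and $\Delta>0$. Put $h=2\Delta/k$. For each nonzero entry, let $\xi_{xy}$ be an independent unbiased rounding of $|B_{xy}|$ to an adjacent multiple of $h$. Then $\operatorname{Var}\xi_{xy}\le h|B_{xy}|$.

Let $u_{xy}=e_x\oplus\operatorname{sign}(B_{xy})e_y$. The matrix $\sum|B_{xy}|u_{xy}u_{xy}^*$ has off-diagonal block $B$. Its diagonal blocks are diagonal and contain the absolute row and column sums. Its norm is therefore at most $2\Delta$. Since $\|u_{xy}\|^2=2$, Theorem 1.1 gives roundings $\beta_{xy}$ which change this matrix by at most
$$4\sqrt{4h\Delta}=8\sqrt2\,\Delta/\sqrt k\le\Delta.$$
The diagonal entries show that $(\beta_{xy})$ has row and column sums at most $2\Delta=kh$, so it is $k$-sparse. The matrix $(\operatorname{sign}(B_{xy})\beta_{xy})$ is the required approximation. $\square$

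The vectors $2^{-n/2}x$, $x\in\{\pm1\}^n$, form a Parseval frame for $\mathbb R^n$. We call it the *sign frame* and denote its synthesis operator by $R_n$. The next proof uses the Gaussian decomposition of Pisier, with the logarithmic bound of Méla [10, Lemma 1.3, Corollary 1.11, Remark 1.16].

**Theorem 2.1.** *There is an absolute constant $C$ such that, for every contraction $A:\mathbb R^m\to\mathbb R^n$ and every $k\ge2$,*
$$E_k(R_n^*AR_m)\le C\,2^{|n-m|/2}\,\frac{\log k}{\sqrt k}.$$

*Proof.* Since $\|A\|\le1$, there are jointly Gaussian standard vectors $g\in\mathbb R^n$ and $g'\in\mathbb R^m$ with $\mathbb E[g'\mid g]=A^*g$. For $|t|\le1/2$ put $g_t=tg'+\sqrt{1-t^2}\,g''$, where $g''$ is standard Gaussian and independent of $(g,g')$. Define
$$P_t(x,y)=2^{(n+m)/2}\,\mathbb P(\operatorname{sign}g=x,\ \operatorname{sign}g_t=y).$$
This matrix is nonnegative, and its row and column sums are at most $2^{|n-m|/2}$.

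The map $\xi\mapsto F_\xi$, $F_\xi(z)=2^{n/2}\xi(\operatorname{sign}z)$, is an isometry from $\ell_2(\{\pm1\}^n)$ into Gaussian $L_2$. It satisfies
$$\mathbb E[F_\xi(g)g]=\sqrt{2/\pi}\,R_n\xi.\tag{4}$$
Use the same notation in dimension $m$, and let $\Pi_j$ be the projection onto the Hermite polynomials of degree $j$. Mehler's formula gives
$$\langle\xi,P_t\eta\rangle=\mathbb E[F_\xi(g)F_\eta(g_t)]=\sum_{j\ge0}t^j\,\mathbb E[F_\xi(g)(\Pi_jF_\eta)(g')].$$
Hence $P_t=\sum t^jD_j$ with $\|D_j\|\le1$. By (4), $\Pi_1F_\eta(z)=\sqrt{2/\pi}\,\langle R_m\eta,z\rangle$. Conditioning on $g$ and using (4) again, we find
$$D_1=\tfrac2\pi R_n^*AR_m.$$

Let $r=\lceil\log_2k\rceil$. Bernstein's inequality gives $|p'(0)|\le2r\max_{|t|\le1/2}|p(t)|$ for polynomials $p$ of degree at most $r$. By the Hahn–Banach theorem, a signed measure $\nu$ on $[-1/2,1/2]$ of total variation at most $2r$ represents $p'(0)$ on these polynomials. Then $B=\frac\pi2\int P_t\,d\nu(t)$ satisfies
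$$\|B-R_n^*AR_m\|\le\pi r\sum_{j>r}2^{-j}\le\pi r/k.$$
Its absolute row and column sums are at most $\pi r2^{|n-m|/2}$. Lemma 2.1 completes the proof. $\square$

**Theorem 2.2.** *Suppose that $d_\lambda\le C_0(1+|\lambda|)$. There is a system $\Phi$ of local Parseval frames such that every bounded block-sparse $M$ satisfies*
$$E_k(M_\Phi)\le C\|M\|\frac{\log k}{\sqrt k},\qquad k\ge2.$$
*The constant depends only on $C_0$ and the maximal degree $p$ of the graph.*

*Proof.* Take $C_0$ to be an integer and embed $H_\lambda$ isometrically in $\mathbb R^{n_\lambda}$, where $n_\lambda=C_0(1+|\lambda|)$. Project the sign frame onto $H_\lambda$. Each nonzero block of $M_\Phi$ then has the form $R_{n_\lambda}^*AR_{n_\mu}$, with $\|A\|\le\|M\|$ and $|n_\lambda-n_\mu|\le C_0$.

For $k\ge2(p+1)$, apply Theorem 2.1 to each block with sparsity $\lfloor k/(p+1)\rfloor$. The total error is at most $p+1$ times the supremum of the block errors. Smaller $k$ are covered by enlarging $C$. $\square$

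**Remark 2.1.** For a Riesz decomposition, the orthogonal projector onto the range of the scalar analysis operator is $\bigoplus T_\lambda^*T_\lambda$. By Theorem 2.2 with $M=I$, it has order at least $1/2$, and so it is bounded on $\ell_\tau^w$ for $1<\tau<2$ [3]. Thus the hypotheses of [4, 12] on both the matrix and the projector hold in scalar coordinates for every $s<1/2$.

This is an existence statement. The frames are exponentially redundant, which Lemma 3.2(ii) shows to be unavoidable, and the sparsity of the solution must be measured in them.

## 3. Lower bounds for prescribed local frames

For two families of nonzero vectors $(\varphi_x)$ and $(\psi_y)$, write
$$G_{xy}=\langle\varphi_x,\psi_y\rangle=w_xw'_yt_{xy},\qquad w_x=\|\varphi_x\|,\quad w'_y=\|\psi_y\|.$$
We measure the part of $G$ carried by nearly orthogonal pairs by
$$m_\delta(G)=\sum_{|t_{xy}|\le\delta}G_{xy}^2.$$

The next lemma shows that this part obstructs compression. The idea of testing against a bounded entire function with a large derivative at zero is familiar from Bourgain's lower bound for the Rademacher projection [1].

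**Lemma 3.1.** *Let both families lie in $\mathbb R^n$ and have upper frame bound $b$. If $k\ge2$ and $k\delta^2\le1$, then*
$$m_\delta(G)\le12\,bn\,\frac{\sqrt k}{\log k}\,E_k(G)+b^2nk\delta^2.\tag{5}$$
*If the first family has $N$ members, then also*
$$m_\delta(G)\le N E_k(G)^2+b^2nk\delta^2.\tag{6}$$

*Proof.* Let $B$ be $k$-sparse with support $\Omega$, and put $\epsilon=\|G-B\|$. We have $\|w\|^2,\|w'\|^2\le bn$ and $w_y'^2\le b$. The contribution of $\Omega$ to $m_\delta(G)$ is therefore at most $b^2nk\delta^2$. The remaining contribution is at most $\|G-B\|_{HS}^2\le N\epsilon^2$, which proves (6).

For (5), put $\gamma=\frac12\log k$ and
$$F(t)=\int_0^{\gamma t}\frac{\sin z}{z}\,dz,\qquad K_{xy}=w_xw'_yF(t_{xy}).$$
Then $|F|\le2$ and $tF(t)\ge0$. Moreover $tF(t)\ge\gamma t^2/2$ for $\gamma|t|\le1$, and in particular for $|t|\le\delta$. The moduli of the Taylor coefficients of $F$ have sum at most $e^\gamma=\sqrt k$.

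The matrix $(w_xw'_yt_{xy}^j)$ consists of the inner products of the vectors $w_x(\varphi_x/w_x)^{\otimes j}$ and $w'_y(\psi_y/w'_y)^{\otimes j}$. Its trace norm is thus at most $\|w\|\|w'\|\le bn$, and so $\|K\|_{tr}\le\sqrt k\,bn$. By (3),
$$\sum_{(x,y)\notin\Omega}G_{xy}K_{xy}=\langle G-B,K\rangle-\sum_\Omega(G-B)_{xy}K_{xy}\le3\epsilon\sqrt k\,bn.$$
All terms on the left are nonnegative, and those with $|t_{xy}|\le\delta$ are at least $\gamma G_{xy}^2/2$. This gives (5). $\square$

**Lemma 3.2.** *Let $R$ be the synthesis operator of a frame for $\mathbb R^n$ with bounds $a,b$, and let $k\ge2$.*

*(i) If $n$ is large enough in terms of $k,a,b$, there is a symmetric orthogonal $O$ with*
$$E_k(R^*OR)\ge\frac{a^2}{24b}\,\frac{\log k}{\sqrt k}.$$

*(ii) If the frame has $N$ members, there is a symmetric orthogonal $O$ with*
$$E_k(R^*OR)\ge\frac{a^2}{b}-Cb\sqrt{\frac{k\log(2N)}{n}},$$
*where $C$ is absolute.*

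*Proof.* Take $O=UDU^*$, where $U$ is Haar distributed and $D$ is a diagonal sign matrix with $|\operatorname{tr}D|\le1$. On the unit sphere, $\langle Dz,z\rangle$ is $2$-Lipschitz and its mean has modulus at most $1/n$. Lévy's concentration inequality and polarization give, for fixed unit vectors $u,v$,
$$\mathbb P(|\langle u,Ov\rangle|>t)\le Ce^{-cnt^2}.\tag{7}$$
Put $\psi_y=O\varphi_y$, so that $G=R^*OR$. For every $O$ we have $\|G\|_{HS}^2\ge a^2n$ and $\|G\|_{tr}\le bn$.

(i) Let $\delta=n^{-1/4}$. By (7),
$$\mathbb E\sum_{|t_{xy}|>\delta}G_{xy}^2\le Cb^2n^2e^{-c\sqrt n}.$$
Hence $m_\delta(G)\ge a^2n-o(n)$ for some $O$. Now apply (5).

(ii) By (7) and a union bound, some $O$ satisfies $|t_{xy}|\le\theta:=C\sqrt{\log(2N)/n}$ for all $x,y$. Let $B$ be $k$-sparse and $\epsilon=\|G-B\|$. We may assume $\epsilon\le b$, so that $\|B\|\le2b$. By (3),
$$a^2n\le\langle G-B,G\rangle+\langle B,G\rangle\le\epsilon\,bn+2b\theta\sqrt k\,bn.$$
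Dividing by $bn$ gives the claim. $\square$

We can now show that neither the rate nor the growth condition in Theorem 2.2 can be improved.

**Theorem 3.1.** *Let $\{H_\lambda\}$ be a Riesz decomposition into finite dimensional subspaces, and let $\Phi$ be any system of local frames with bounds $a,b$.*

*(i) If $\sup d_\lambda=\infty$, there is a positive definite $L$ with block diagonal $M$ such that*
$$E_k(M_\Phi)\ge c\,\frac{a^2}{b}\,\frac{\log k}{\sqrt k}\qquad\text{for all }k\ge2,$$
*where $c>0$ is absolute.*

*(ii) If $\sup d_\lambda/(1+|\lambda|)=\infty$, there is a positive definite $L$ with block-sparse $M$ such that*
$$E_k(M_\Phi)\ge\frac{a^2}{32b}\qquad\text{for all }k.$$

*Proof.* Suppose that $A_1,A_2,\dots$ are self-adjoint contractions acting on pairwise disjoint groups of blocks. Since $A_k=(I+A_k/2)-(I-A_k/2)$, the signs in $M=I+\frac12\sum\pm A_k$ can be chosen so that
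$$E_k(M_\Phi)\ge\tfrac12E_{2k}((A_k)_\Phi)\qquad\text{for all }k.\tag{8}$$
Also $I/2\le M\le3I/2$, so $M$ comes from a positive definite $L$. Part (i) follows by taking $A_k$ from Lemma 3.2(i), with sparsity $2k$, on distinct subspaces of sufficiently large dimension.

For (ii), put $\epsilon=a^2/(8b)$. Let $\omega(k)$ be the supremum of $E_k(A_\Phi)$ over all edges $\{\lambda,\mu\}$ and all self-adjoint contractions $A$ on $H_\lambda\oplus H_\mu$. We claim that $\omega(k)\ge\epsilon$ for every $k\ge2$. Suppose instead that $\omega(k)<\epsilon$.

Call a sequence *$N$-concentrated* if its norm outside some set of at most $N$ indices is at most $\sqrt a/2$. Let $h\in H_\mu$ and $h'\in H_\lambda$ be unit vectors at adjacent vertices, and put $\xi=T_\mu^*h$, $\xi'=T_\lambda^*h'$. The rank one matrix $\xi'\xi^*$ is a submatrix of $A_\Phi$ for $A=h'h^*+hh'^*$. It is therefore within $\epsilon$ of a $k$-sparse matrix $B$.

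Suppose that $\xi$ is $N$-concentrated on a set $J$. Then $\|\xi1_J\|\ge\sqrt a/2$. Applying $\xi'\xi^*-B$ to the unit vector $\xi1_J/\|\xi1_J\|$, we see that outside a set of at most $kN$ indices the norm of $\xi'$ is at most $2\epsilon/\sqrt a\le\sqrt a/2$. So $\xi'$ is $kN$-concentrated, with no increase in the tolerance.

Start from one unit vector in $H_{\lambda_0}$. Its coefficient sequence is $N_0$-concentrated for some $N_0$. Every $\lambda$ is reached from $\lambda_0$ by a walk of length between $1$ and $|\lambda|+2$. Hence $T_\lambda^*h$ is $N_\lambda$-concentrated for every unit $h\in H_\lambda$, where $N_\lambda=N_0k^{|\lambda|+2}$.

Let $\Gamma=\{x\in I_\lambda:\|\varphi_x\|^2>a/(4N_\lambda)\}$. Then $\#\Gamma\le4bd_\lambda N_\lambda/a$, and every unit $h\in H_\lambda$ satisfies
$$\sum_{x\in I_\lambda\setminus\Gamma}\langle h,\varphi_x\rangle^2\le N_\lambda\frac{a}{4N_\lambda}+\frac a4=\frac a2.$$
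So $(\varphi_x)_{x\in\Gamma}$ is a frame for $H_\lambda$ with bounds $a/2,b$. Lemma 3.2(ii) and $\omega(k)<a^2/(8b)$ now give
$$d_\lambda\le C(a,b)\,k\log(8bd_\lambda N_\lambda/a).$$
This implies $d_\lambda=O(1+|\lambda|)$, contrary to the hypothesis. The claim is proved.

Each $T_\lambda$ has finite rank. Hence, on any finite set of edges, $E_k(A_\Phi)\to0$ uniformly over the contractions $A$. By the claim, we can choose successively vertex-disjoint edges and self-adjoint contractions $A_k$ on them with $E_{2k}((A_k)_\Phi)\ge\epsilon/2$. Now (8) proves (ii). $\square$

The threshold $1/2$ also limits every possible replacement for **APPLY**.

**Proposition 3.1.** *Under the hypotheses of Theorem 3.1(i), there is a positive definite $L$ with block diagonal $M$ such that no routine satisfies (2) for $A=M_\Phi$ and any $s\ge1/2$.*

*Proof.* Applied to coordinate vectors $V$, property (2) would bound the columns of $M_\Phi$ uniformly in $\ell_\tau^w\subset\ell_1^w$. We construct $M$ for which they are unbounded in $\ell_1^w$.

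Consider a local frame in dimension $n\ge3$. Let $\varphi_{x_0}$ have the largest norm $w_0$, and put $N(\theta)=\#\{x:\|\varphi_x\|\ge\theta\}$. Since
$$an\le\sum_x\|\varphi_x\|^2=\int_0^{w_0}2\theta N(\theta)\,d\theta,$$
some $\theta$ satisfies $w_0\theta N(\theta)\ge an/2$.

A uniformly random unit vector $h$ satisfies $|\langle h,\varphi_x\rangle|\ge\|\varphi_x\|/(4\sqrt n)$ with probability at least $1/2$. So some $h$ has at least $N(\theta)/2$ coefficients of modulus at least $\theta/(4\sqrt n)$. Choose a symmetric orthogonal $O$ with $O\varphi_{x_0}=w_0h$. Column $x_0$ of $O_\Phi$ then has weak $\ell_1$ quasi-norm at least $a\sqrt n/16$.

Up to an absolute factor, the same holds for one of $(I\pm O/2)_\Phi$. Use these operators as diagonal blocks on subspaces of unbounded dimension, and the identity elsewhere. $\square$

## 4. Lower bounds for local frames adapted to the operator

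In Section 3 the operator was chosen after the frames. We now fix $L=I$ and all weights equal to one, and construct subspaces for which no local frames do better than order $1/2$. The following lemma uses a count of parameters modulo the orthogonal group, a method that goes back to von Neumann [7].

**Lemma 4.1.** *For all large $n$ there are isometries $U_i^{(n)}:\mathbb R^n\to\mathbb R^{3n}$, $i=1,2,3$, with ranges $W_i^{(n)}$, that have the following properties.*

*(i) The matrices $C_{ij}^{(n)}=U_i^{(n)*}U_j^{(n)}$ satisfy $\|C_{ij}^{(n)}-I/2\|\le1/8$ for $i\ne j$.*

*(ii) Given $0<a\le b$, there is $c>0$ such that the following holds for all large $n$. The Gram matrix $G$ of any union of frames for $W_1^{(n)},W_2^{(n)},W_3^{(n)}$ with bounds $a,b$ satisfies*
$$m_\delta(G)\ge cn,\qquad\delta=n^{-1/4}.$$

*Proof.* Fix isometries $J_i:\mathbb R^n\to\mathbb R^{3n}$ with $J_i^*J_j=I/2$ for $i\neq j$. Let $Z_i$ be independent $3n\times n$ matrices with independent centered Gaussian entries of variance $\sigma^2/n$, where $\sigma=1/100$. Outside an event of exponentially small probability, $\|Z_i\|\le3\sigma$. Then the isometric polar factor $U_i$ of $J_i+Z_i$ satisfies $\|U_i-J_i\|\le6\sigma$, which gives (i).

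For (ii), rescale so that $b=1$. Let $\eta>0$ be a small absolute constant, and choose an integer $q$ with $18/(a\sqrt q)\le\eta^2$. Call a triple of $n$-dimensional subspaces of $\mathbb R^{3n}$ *exceptional* if it has frames with bounds $a,1$ and $m_\delta(G)<n/q$. We show in three steps that our random triple is rarely exceptional.

*Step 1: sampling.* Take an exceptional triple $(W_i)$ with such frames. Let $S_i$ be the frame operators, extended by zero to $\mathbb R^{3n}$, and put $s_i=\operatorname{tr}S_i\in[an,n]$. Draw $qn$ vectors independently from the $i$-th frame, choosing $\varphi_x$ with probability $\|\varphi_x\|^2/s_i$. Rescale them to squared length $s_i/(qn)$ and make them the columns of $Y_i$. Put $Y=(Y_1,Y_2,Y_3)$.

We have $\mathbb EY_iY_i^*=S_i$, and independence gives
$$\mathbb E\|Y_iY_i^*-S_i\|_{HS}^2\le n/q,\qquad \mathbb E\,m_\delta(Y^*Y)\le m_\delta(G).$$
Fix an outcome with
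$$m_\delta(Y^*Y)+\sum_i\|Y_iY_i^*-S_i\|_{HS}^2\le4n/q.\tag{9}$$
Then $\|Y^*Y\|_{HS}=\|YY^*\|_{HS}\le9\sqrt n$.

An entry of $Y^*Y$ not counted in $m_\delta$ has modulus at least $\delta a/q$, so there are $O(n^{3/2})$ such entries. Round them to multiples of $1/n$ and delete all other entries. For large $n$, the result is within $3\sqrt{n/q}$ of $Y^*Y$ in Hilbert–Schmidt norm. It belongs to a fixed set of $\exp O(n^{3/2}\log n)$ matrices, and we call it the *code* of the triple.

*Step 2: triples with the same code.* Let $(W_i)$ and $(W_i')$ have the same code, with sampled matrices $Y$ and $Y'$. The difference of their Gram matrices has rank at most $6n$. The Powers–Størmer inequality [11] gives
$$\big\||Y|-|Y'|\big\|_{HS}^2\le\|Y^*Y-Y'^*Y'\|_{tr}\le15n/\sqrt q,$$
where $|Y|=(Y^*Y)^{1/2}$. Maximizing over orthogonal matrices $O$, we have
$$\max_O\langle Y,OY'\rangle=\|Y'Y^*\|_{tr}\ge\operatorname{tr}(|Y'||Y|).$$
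Hence $\|Y-OY'\|_{HS}^2\le15n/\sqrt q$ for some $O$.

Let $P_i$ be the orthogonal projection onto $(OW_i')^\perp$, and $\pi_i$ that onto $W_i$. Since $P_iOY_i'=0$, inequality (9) yields
$$a\|P_i\pi_i\|_{HS}^2\le\operatorname{tr}(P_iS_i)\le\|P_iY_i\|_{HS}^2+\sqrt{2n}\cdot2\sqrt{n/q}\le18n/\sqrt q.$$
So $\|P_i\pi_i\|_{HS}\le\eta\sqrt n$.

The orthogonal group of $\mathbb R^{3n}$ has an $\eta$-net in operator norm with at most $(C/\eta)^{9n^2/2}$ points. To obtain it, exponentiate a net of the skew-symmetric matrices of norm at most $\pi$, and add a reflected copy. Replacing $O$ by a point of this net gives
$$\|P_i\pi_i\|_{HS}\le3\eta\sqrt n,\qquad i=1,2,3.\tag{10}$$
Now choose one triple $(W_i')$ for each code that occurs. We obtain a deterministic list of at most $e^{o(n^2)}(C/\eta)^{9n^2/2}$ triples $(P_i)$ of projections of rank $2n$. Every exceptional triple satisfies (10) for some member of the list.

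*Step 3: probability.* Fix a member of the list. For our random subspaces, (10) and $\|Z_i\|\le3\sigma$ imply
$$\|P_i(J_i+Z_i)\|_{HS}\le4\eta\sqrt n.$$
Here $P_i(J_i+Z_i)$ is a shifted Gaussian vector in dimension $2n^2$, with variance $\sigma^2/n$ in each coordinate. Its maximal density times the volume of this ball is at most $(8e\eta^2/\sigma^2)^{n^2}$.

The three matrices are independent. So the probability that the triple is exceptional and all $\|Z_i\|\le3\sigma$ is at most $e^{o(n^2)}(C'\eta^{3/2})^{n^2}$, with $C'$ absolute. This is summable when $\eta$ is small. The Borel–Cantelli lemma, applied for $a=1,\frac12,\frac13,\dots$, completes the proof. $\square$

**Theorem 4.1.** *There is a Riesz decomposition into finite dimensional subspaces whose stiffness matrix $M$ for $L=I$ has three nonzero blocks in each row and has the following properties.*

*(i) For every system of local frames there is $c>0$ such that $E_k(M_\Phi)\ge c\log k/\sqrt k$ for all $k\ge2$. Sign frames attain this order.*

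*(ii) If the norms of the local frame vectors are bounded below, in particular for local Riesz bases with uniform bounds, then $\inf_kE_k(M_\Phi)>0$.*

*Proof.* Take all the subspaces $W_i^{(n)}$ in $H=\bigoplus_n\mathbb R^{3n}$. By Lemma 4.1(i), $I/4\le M\le3I$. Thus they form a Riesz decomposition.

The Gram matrix belonging to the $n$-th triple is a submatrix of $M_\Phi$. Apply (5) to it, in dimension $3n$, with upper bound $3b$ and $\delta=n^{-1/4}$. Letting $n\to\infty$ with $k$ fixed and using Lemma 4.1(ii), we obtain the lower bound in (i). The upper bound follows from Theorem 2.1.

In case (ii), the $n$-th triple has $O(n)$ frame vectors. The same argument with (6) in place of (5) gives the assertion. $\square$

With finitely many subspaces, the compressibility assumption of [4] holds for every operator. The scalar restriction nevertheless remains.

**Theorem 4.2.** *There is a Riesz decomposition into three infinite dimensional subspaces such that, for $L=I$, the largest order of $M_\Phi$ over all systems of local frames is exactly $1/2$.*

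*Proof.* Put $\epsilon_l=8^{-l!}$ and $X=\bigoplus_{l\ge1}\mathbb R^{n_l}$, with dimensions $n_l$ to be chosen below. Let $P_l$ be the projection onto the $l$-th summand. Define an operator $\mathbf C=(C_{ij})$ on $H=X^3$ by
$$C_{ii}=I,\qquad C_{ij}=\bigoplus_l\epsilon_lC_{ij}^{(n_l)}\quad(i\ne j).$$
Then $\|\mathbf C-I\|\le1/4$. The three block columns of $\mathbf C^{1/2}$ are isometries, and their ranges $H_1,H_2,H_3$ form a Riesz decomposition. We use these isometries to identify each $H_i$ with $X$.

For local frames with synthesis operators $T_i$, the matrix $G=M_\Phi$ has blocks $G_{ij}=T_i^*C_{ij}T_j$. By Theorem 2.1, the union of the sign frames of the summands gives order at least $1/2$. We must exclude higher orders, also for frames that mix the summands.

*Step 1: isolating one summand.* The vectors $U_i^{(n_l)}P_l\varphi_x$, $x\in I_i$, form frames for the spaces $W_i^{(n_l)}$ with the original bounds $a,b$. Let $G^{(l)}$ be the Gram matrix of their union. Assume that $1/l\le a\le b\le l$.

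Put $V_i=T_i^*(T_iT_i^*)^{-1/2}$ and $h(t)=\max(t,1/l)^{-1/2}$. The $V_i$ are isometries, and
$$A_{ij}:=h(G_{ii})G_{ij}h(G_{jj})=V_iC_{ij}V_j^*.$$
For $j\ne i$, the $l$-th summand of $C_{ij}C_{ij}^*$ has its spectrum in $[\epsilon_l^2/16,\epsilon_l^2]$, and these intervals are disjoint. Choose a continuous $\chi_l$ equal to one on the $l$-th interval, and to zero on the others and at $0$. Then $Q_i:=\chi_l(A_{ij}A_{ij}^*)=V_iP_lV_i^*$, and
$$G^{(l)}_{ii}=G_{ii}^{1/2}Q_iG_{ii}^{1/2},\qquad G^{(l)}_{ij}=\epsilon_l^{-1}G_{ii}^{1/2}Q_iA_{ij}G_{jj}^{1/2}.$$

The functions and norm bounds in these formulas depend only on $l$. Approximate the functions by polynomials and $G$ by a sparse matrix. Since products of sparse matrices are sparse, there is an integer $r_l\ge2$, depending only on $l$, such that
$$E_{r_l}(G^{(l)})\le\epsilon_{l+1}^2\tag{11}$$
whenever $E_r(G)\le lr^{-1/2}$ for all $r$. As $r_l$ does not depend on the dimensions, we may now fix them, large enough for Lemma 4.1, with
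$$n_l\ge\max(l^2r_l^2,\ n_1+\dots+n_{l-1}).$$

Suppose that some local frames give $E_r(G)=O(r^{-s})$ with $s>1/2$. Then (11) holds for all large $l$.

*Step 2: removing short vectors.* Let
$$\Gamma_i=\{x\in I_i:\|(P_1+\dots+P_l)\varphi_x\|>\epsilon_{l+1}\}.$$
Then $\#\Gamma_i\le2bn_l/\epsilon_{l+1}^2$. Fix $j\ne i$, and let $D$ consist of the rows of $G_{ij}$ outside $\Gamma_i$. All entries of $D$ are $O(\epsilon_{l+1})$.

If $B$ is $r$-sparse with support $\Omega$, then $B=(B-D)|_\Omega+D|_\Omega$. By (3), $\|B\|\le\sqrt r\,\|B-D\|+O(r\epsilon_{l+1})$. Therefore
$$\|D\|\le2\sqrt r\,E_r(G)+O(r\epsilon_{l+1}).$$
Taking $r=\lceil\epsilon_{l+1}^{-1/2}\rceil$ and using $s>1/2$, we get $\|D\|=o(\epsilon_l)$.

The operator $T_j$ has a right inverse of norm at most $a^{-1/2}$, and the $l$-th summand of $C_{ij}$ has an inverse of norm at most $4/\epsilon_l$. Hence
$$\|1_{I_i\setminus\Gamma_i}T_i^*P_l\|\le\frac{4\|D\|}{\sqrt a\,\epsilon_l}\longrightarrow0.$$
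For large $l$, the vectors $U_i^{(n_l)}P_l\varphi_x$ with $x\in\Gamma_i$ are therefore still frames, with bounds $a/2,b$.

Their Gram matrix is a submatrix of $G^{(l)}$ with at most $6bn_l/\epsilon_{l+1}^2$ rows. Lemma 4.1(ii), (6) and (11) give
$$c\,n_l\le6b\,n_l\epsilon_{l+1}^2+27b^2n_l/l.$$
This is impossible for large $l$. $\square$

**Remark 4.1.** For positive definite $L$, the number three cannot be lowered. Given two subspaces, equip both with the inner product $\langle L\cdot,\cdot\rangle$, and let $C$ represent the inner products between them. Decompose the self-adjoint operator $\begin{pmatrix}0&C\\C^*&0\end{pmatrix}$ into cyclic parts, each generated by a vector from one of the two summands. Gram–Schmidt orthogonalization turns each part into a Jacobi matrix whose basis vectors alternate between the summands. This gives local Riesz bases for which $M_\Phi$ is $3$-sparse.

We do not know whether some fixed operator and frame of subspaces force an order strictly below $1/2$ for all local frames.
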